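# The size of radius-independent dominating sets in continuous stop location

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous stop location problem, $n$ demand points have to be covered by stops on the $m$ edges of a plane network. We ask how many candidate stops are needed so that the candidates contain an optimal solution for *every* covering radius. The known candidate sets are quadratic in $n$, even for one edge. If the number of stops is minimized, we show that $4mn^{3/2}$ candidates suffice for arbitrary gauges. For fixed $m$ the order $n^{3/2}$ is best possible. It is attained with the Euclidean distance on a path of three edges, and with individual polyhedral norms on a single edge. For the Euclidean distance on a single edge we prove the lower bound $\Omega(n^{3/2}/\sqrt{\log n})$. Quadratically many candidates can be necessary with individual norms on linearly many edges, and also on one edge if the covered population is maximized under a budget.

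## 1 Introduction

The distance that customers are willing to walk to a stop is rarely known exactly. A planner who reserves sites for stops would therefore like a short list of sites that contains an optimal plan for whichever covering radius is finally adopted.

The continuous stop location problem was introduced by Schöbel, Hamacher, Liebers and Wagner [SHLW02], and its bicriteria version is studied in [Sch05]. For a fixed radius, [SHLW02] gives a finite dominating set with linearly many points per edge. Following a suggestion of Plastria, Section 6 of that paper also constructs a dominating set that is independent of the radius. It uses the bisectors of all pairs of demand points, and so it is quadratic even on one edge. Whether so many candidates are needed is not discussed there.

Candidates defined by pairs of demand points are classical for center problems, see [Min70] and the survey [HGC91]. The same pairs underlie the algorithm of [BKN+09] for $k$ centers on a line. Lower bounds on the size of dominating sets are known for ordered median problems [PR05]. If an error of $1+\varepsilon$ in the distances is allowed, linearly many candidates suffice for unconstrained center problems in a fixed-dimensional normed space [She21]. For exact solutions of the present problem we know of no earlier subquadratic upper bound and no superlinear lower bound.

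Our results for minimizing the number of stops are the following.

- For arbitrary gauges, $4mn^{3/2}$ candidates suffice. This is an existence statement, since its proof uses optimal solutions.
- With the Euclidean distance on three edges, or with individual polyhedral norms on one edge, $\Omega(n^{3/2})$ candidates can be necessary.
- With the Euclidean distance on one edge, $\Omega(n^{3/2}/\sqrt{\log n})$ candidates can be necessary.

The upper bound treats small and large clusters separately. This is the folklore square-root decomposition, also used to evaluate greedy partitions for many thresholds. Most of the work lies in the lower bounds, where one instance must force about $\sqrt n$ new stops at each of about $n$ radii. Their standard ingredients are greedy interval piercing, as in [BKN+09], and the bit-reversal order of van der Corput [vdC35].

Section 2 states the model and Section 3 proves the upper bound. Section 4 develops the common part of the lower bounds, which are completed in Sections 5 and 6. Section 7 presents two cases in which quadratic size is unavoidable, and Section 8 lists open questions.

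## 2 Universal candidate sets

Let $G=(V,E)$ be a connected plane graph with $m\ge1$ straight edges, and let $T$ be the union of the edges. Each of the $n$ demand points $p\in\mathcal P$ has a weight $w_p\ge0$ and a gauge $\gamma_p$. The distance $d_p(x)=\gamma_p(x-p)$ is convex and continuous. A stop $s\in T$ *covers* $p$ at radius $r$ if $d_p(s)\le r$.

A stop costs $c_v\ge0$ at a node $v$ and $c_e\ge0$ in the interior of an edge $e$. For a finite set $S\subseteq T$, let $f(S)$ be its cost and $w(S)$ the weight it covers. We consider the three problems of [SHLW02].

**(CSLP)** Minimize $f(S)$ such that all demand points are covered.

**(CSLP-1)** Minimize $f(S)$ such that $w(S)\ge Q_1$.

**(CSLP-2)** Maximize $w(S)$ such that $f(S)\le Q_2$.

A problem is *unweighted* if $f(S)=|S|$. Whenever one of these problems is feasible, it has an optimal solution [SHLW02, Theorems 2 and 4].

**Definition 1** *Fix all data except the radius. A set $\mathcal D\subseteq T$ is* universal *if it contains an optimal solution for every $r>0$ for which the problem is feasible. The least size of a universal set is denoted by $\delta$.*

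A finite universal set need not exist [SHLW02, Lemma 7]. As in that paper, we therefore assume

$$c_v\le c_e\quad\text{whenever $v$ is an endpoint of $e$.}\tag{A}$$

Unweighted problems satisfy (A). For the unweighted (CSLP), the question can also be read as one about $k$-centers on $T$. A set containing an optimal $k$-center solution for every $k$ is universal. Conversely, a universal set contains one for every $k$ whose optimal radius is positive.

For every edge $e$ and every unordered pair $p,q\in\mathcal P$, where $p=q$ is allowed, fix a minimizer $z^e_{pq}$ of $\max\{d_p,d_q\}$ on $e$.

**Lemma 1** *If $s\in e$ covers a nonempty set $C\subseteq\mathcal P$ at radius $r\ge0$, then so does $z^e_{pq}$ for some $p,q\in C$.*

**Proof:** The sets $I_p=\{x\in e:d_p(x)\le r\}$, $p\in C$, are intervals containing $s$. Choose $p$ with the smallest right endpoint and $q$ with the largest left endpoint. Then $I_p\cap I_q$ is the intersection of all these intervals. It contains $z^e_{pq}$, because $\max\{d_p,d_q\}$ is no larger there than at $s$. QED

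Under (A), Lemma 1 gives $\delta\le |V|+mn(n+1)/2$ for all three problems.

## 3 A subquadratic dominating set

Call $z^e_{pp}$ the *foot* of $p$ on $e$. Orient each edge and rank the demand points by the positions of their feet on it, breaking ties arbitrarily. For an integer $L\ge1$, let $Z_L$ consist of all $z^e_{pq}$ for which the ranks of $p$ and $q$ on $e$ differ by less than $L$. Then $|Z_L|\le mnL$.

**Lemma 2** *Assume (A). For each finite $S\subseteq T$ and each $r\ge0$ there is a set $S'$ with $f(S')\le f(S)$ that covers every demand point covered by $S$ and has at most $2mn/L$ points outside $V\cup Z_L$. In the unweighted case, $V$ may be omitted.*

**Proof:** Keep the stops at nodes, and attach each other stop to its edge. In the unweighted case, also attach each stop at a node to an incident edge.

Let $s_1<\dots<s_k$ be the stops attached to $e$, and put $s_0=-\infty$ and $s_{k+1}=\infty$. Define

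$$N_i=\{p\in\mathcal P: s_{i-1}\le z^e_{pp}<s_{i+1}\}.$$

Each $N_i$ consists of points of consecutive ranks, and $\sum_i|N_i|\le2n$.

Suppose that one of these stops covers $p$. The points of $e$ that cover $p$ form an interval containing its foot. Hence $p$ is covered by the last stop at or before its foot, or by the first stop after it. In both cases $p$ belongs to one of the sets

$$C_i=\{p\in N_i: s_i\text{ covers }p\}.$$

If $|N_i|\le L$, replace $s_i$ by the point that Lemma 1 gives for $C_i$, or delete it if $C_i$ is empty. The new point lies in $Z_L$, and by (A) it costs no more than $s_i$. At most $2n/L$ stops attached to $e$ have $|N_i|>L$, and these are kept. QED

**Theorem 1** *Consider (CSLP), (CSLP-1) or (CSLP-2) with arbitrary gauges, and assume (A). If the optimal value takes at most $W\ge1$ different values as $r$ varies, then*

$$\delta\le |V|+4mn\sqrt W.$$

*In the unweighted case the term $|V|$ may be omitted.*

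**Proof:** Fix one optimal value, and let $r^*$ be the infimum of the radii at which it occurs. Take such radii converging to $r^*$, together with optimal solutions. After redundant stops are deleted, each solution has at most $n$ stops.

Pass to a subsequence in which the covered set and the number of stops are constant, and in which each stop converges within a fixed open edge or stays at a fixed node. The limit solution covers the same demand points at radius $r^*$. By (A) it costs no more than the solutions in the subsequence. It is thus optimal for every radius at which the chosen value occurs.

Apply Lemma 2 to this solution at radius $r^*$, and do the same for each optimal value. With $L=\lceil\sqrt{2W}\rceil$, the number of points used outside $V$ (in the unweighted case, the total number) is at most

$$mnL+W\cdot\frac{2mn}{L}\le mn\,(2\sqrt{2W}+1)\le4mn\sqrt W.$$

QED

**Corollary 1** *The unweighted problems (CSLP) and (CSLP-1) satisfy $\delta\le4mn^{3/2}$.*

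Indeed, $W\le n$ for these problems. If the costs are integers of size at most $C$ satisfying (A), Theorem 1 applies to them with $W=Cn+1$.

## 4 Forcing stops along a line

In Sections 4 to 6 we consider the unweighted (CSLP). On one edge, this is the problem of piercing a family of closed intervals with as few points as possible.

The *forward greedy* procedure repeatedly places a stop at the smallest right endpoint of an interval that is not yet pierced. After a stop $b$, the unpierced intervals are exactly those whose left endpoint exceeds $b$. The *backward greedy* procedure is its mirror image.

**Lemma 3** *Let $b$ be a forward greedy stop and $a$ a backward greedy stop with $a\le b$. Then every minimum piercing set meets $[a,b]$.*

**Proof:** Let $b$ be the $i$-th forward stop and $a$ the $j$-th backward stop. The first $i$ forward stops pierce all intervals with left endpoint at most $b$. The first $j-1$ backward stops pierce all intervals with left endpoint greater than $a$. So $i+j-1$ points suffice.

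The $i$ intervals that define the forward stops are pairwise disjoint and lie in $(-\infty,b]$. The $j$ intervals that define the backward stops are pairwise disjoint and lie in $[a,\infty)$. A piercing set avoiding $[a,b]$ therefore has at least $i+j$ points. QED

It is convenient to replace the radius by a *time* $\tau\ge0$. A *Euclidean interval* with center $x$ and offset $\kappa\ge0$ is

$$\left[x-\sqrt{\tau+\kappa},\;x+\sqrt{\tau+\kappa}\right].$$

If $C$ is at least as large as all offsets in use, this is the part of the $x$-axis within Euclidean distance $r=\sqrt{C+\tau}$ of the demand point $(x,-\sqrt{C-\kappa})$.

Fix $L=2^\lambda\ge4$ and put $\Lambda=100L^2$. All times will lie in $[0,4L^2]$. Long Euclidean intervals hardly move during this period.

**Lemma 4** *Let $b-a\ge\Lambda/2$ and $\tau',\tau''\in[0,4L^2]$. There is a Euclidean interval whose left endpoint is $a$ at time $\tau'$ and whose right endpoint is $b$ at time $\tau''$. During $[0,4L^2]$ its endpoints stay within $1/4$ of $a$ and $b$.*

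**Proof:** The equation $\sqrt{\tau'+\kappa}+\sqrt{\tau''+\kappa}=b-a$ has a solution $\kappa\ge0$, since its left side is at most $4L$ for $\kappa=0$. Choose the center accordingly. We have $\sqrt{4L^2+\kappa}\ge\Lambda/4$, so the half-length varies by at most $4L^2/\sqrt{4L^2+\kappa}<1/4$. QED

We now describe the part shared by all three constructions. Let $N\ge12L$ be an integer. The *corridor* consists of the Euclidean intervals $M_0,\dots,M_N$, where $M_i$ has center $i$, offset $0$ for even $i$, and offset $1$ for odd $i$.

For $h\in\{L+1,\dots,2L\}$ write $\Delta=2h-1$ and

$$\theta_h=\left(\frac\Delta2-\frac1{2\Delta}\right)^2 .$$

At time $\theta_h$ the half-length of $M_i$ is $\Delta/2-(-1)^i/(2\Delta)$. Thus $M_i$ and $M_{i+\Delta}$ touch in the single point

$$i+\frac\Delta2-\frac{(-1)^i}{2\Delta}.$$

The fractional part of this point determines $h$, so different pairs $(i,h)$ give different points. We can therefore choose $\eta>0$ so small that the following hold.

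- During $[\theta_h,\theta_h+L\eta]$, all half-lengths in the corridor differ from $\Delta/2$ by less than $1/4$.
- The *windows* $X(i,h)=M_i\cap M_{i+\Delta}$, each taken at time $\theta_h+L\eta$, are pairwise disjoint.

During $[\theta_h,\theta_h+L\eta]$, the intervals $M_i$ and $M_{i'}$ then meet if and only if $|i-i'|\le\Delta$.

Let $\sigma_h=(N+1)\bmod 2h$ and $H=\{h: L/2\le\sigma_h<3L/2\}$. Among any $4L$ consecutive values of $N$, at least $L$ put a given $h$ into $H$. By averaging, one of these values has $|H|\ge L/4$. We always choose such an $N$.

An *instant* is a pair $t=(h,j)$ with $h\in H$ and $0\le j<L$. Its time is $\tau_t=\theta_h+j\eta$, and instants are ordered by time. Let $\operatorname{rev}(j)$ be obtained by reversing the $\lambda$ binary digits of $j$, and put

$$\varphi_t=\operatorname{rev}(j),\qquad \psi_t=(\sigma_h-\varphi_t)\bmod L .$$

The instant is *matched* if $\varphi_t+\psi_t=\sigma_h$. For each $h\in H$, at least $L/2$ instants are matched. Finally, put

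$$k_h=\frac{N+1-\sigma_h}{2h}-1\ \ge\ \frac{N-6L}{4L}\ \ge\ \frac N{8L}.$$

**Lemma 5** *For each matched instant $t$, let $\mathcal F_t$ consist of the corridor at time $\tau_t$ and finitely many further intervals. Assume that*

1. *each further interval has left endpoint below $-2L$ or right endpoint above $N+2L$;*
2. *some forward greedy stop lies within $1/4$ of $\varphi_t$, and some backward greedy stop lies within $1/4$ of $N-\psi_t$.*

*Then a set that contains a minimum piercing set of every $\mathcal F_t$ has at least $LN/64$ points.*

**Proof:** Fix a matched instant $t=(h,j)$ and drop the index $t$. The left endpoint of $M_i$ differs from $i-h+1/2$ by less than $1/4$. After the forward stop near $\varphi$, the first unpierced corridor interval is therefore $M_{\varphi+h}$.

By condition 1, each further interval is either already pierced or ends after the whole corridor. So the next forward stops are the right endpoints of

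$$M_{\varphi+h},\ M_{\varphi+3h},\ \dots$$

Likewise, the backward stops include the left endpoints of

$$M_{N-\psi-h},\ M_{N-\psi-3h},\ \dots$$

Since $\varphi+\psi\equiv N+1\pmod{2h}$, we have $\varphi+h+\Delta\equiv N-\psi-h\pmod{2h}$. Consider the $k_h$ indices

$$i=\varphi+h,\ \varphi+3h,\ \dots,\ N-\psi-h-\Delta.$$

For each of them, the right endpoint of $M_i$ is a forward stop and the left endpoint of $M_{i+\Delta}$ is a backward stop. By Lemma 3, every minimum piercing set meets $M_i\cap M_{i+\Delta}\subseteq X(i,h)$.

For fixed $h$, different instants give different residues $i\bmod 2h$. Hence at least $\frac L4\cdot\frac L2\cdot\frac N{8L}$ pairwise disjoint windows must be met. QED

It remains to enforce condition 2 at all matched instants with few additional demand points.

## 5 The Euclidean distance on three edges

With a second track, condition 2 can be enforced with four demand points per instant.

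**Theorem 2** *For all large $n$ there is an instance of the unweighted (CSLP) with at most $n$ demand points, the Euclidean distance, and a path of three edges as network, for which $\delta=\Omega(n^{3/2})$.*

**Proof:** Put $y_j=\Lambda(j-L)$. Using Lemma 4, add to the corridor intervals $A_j$ that stay within $1/4$ of $[y_j,j]$, for $0\le j<L$. Add also an *anchor* that stays within $1/4$ of $[y_{-1},\,y_{L-1}-\Lambda/10]$. Then add the mirror images of these $L+1$ intervals under $x\mapsto N-x$.

Let $C\ge4L^2$ exceed all offsets, and realize these intervals by demand points below the $x$-axis. The two tracks lie on the $x$-axis and on the line $y=2\sqrt C$. All radii used are at most $\sqrt{2C}$, so these demand points do not reach the upper track. We make both tracks long enough and join them by an edge that no demand point reaches at these radii.

For each matched instant $t$ choose

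$$\xi_t\in[\,y_{\varphi_t}-0.8\Lambda,\ y_{\varphi_t}-0.2\Lambda\,].$$

Each value of $\varphi_t$ occurs at most $L$ times, so the $\xi_t$ can be chosen at least $20L$ apart. Place a *key* at $(\xi_t,\sqrt{C+\tau_t})$. It does not reach the lower track before time $\tau_t$, and at that time it reaches only the point $\xi_t$.

On the upper track the key has a Euclidean interval with offset

$$\kappa_t=C-\left(2\sqrt C-\sqrt{C+\tau_t}\right)^2\in[0,\tau_t].$$

Give the key a *partner* at height $3\sqrt C$. The partner reaches only the upper track, where its offset is $0$. Choose its abscissa so that its interval first touches that of the key at time $\tau_t+\eta/2$. Both intervals stay within $7L$ of $\xi_t$, so a stop on the upper track serves at most one such pair. Add mirrored keys and partners on the right, using $\psi_t$ in place of $\varphi_t$.

Consider a matched instant $t=(h,j)$, and count the stops needed on the upper track.

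- A pair of an earlier instant needs exactly one, wherever the lower stops are.
- A pair of a later instant needs two.
- Each of the two pairs of $t$ needs one if its key is covered from the lower track, and two otherwise.

Let $\mathcal F$ be the family consisting of the corridor, the $A_j$, the anchor and their mirror images. Let $\mathcal F_t$ be $\mathcal F$ together with the two one-point intervals of the current keys. We claim that both families have piercing number $k_h+4$.

The family $\mathcal F_t$ is pierced by the two key positions, the right endpoint of $A_{\varphi_t}$, the left endpoint of the mirror image of $A_{\psi_t}$, and the right endpoints of the $k_h$ intervals $M_i$ listed in the proof of Lemma 5.

On the other hand, the following members of $\mathcal F$ are pairwise disjoint: both anchors, $A_{L-1}$ and its mirror image, and the $M_i$ with $i=L-1+h,\ L-1+3h,\dots$ and $i\le N-(L-1)-h$. The number of these $M_i$ is

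$$\left\lfloor\frac{N-2L+2}{2h}\right\rfloor=\left\lfloor k_h+1+\frac{\sigma_h-2L+1}{2h}\right\rfloor=k_h .$$

This proves the claim.

Covering the current keys from the lower track thus costs nothing and saves two stops. Hence the lower stops of every optimal solution form a minimum piercing set of $\mathcal F_t$. The first two forward greedy stops for $\mathcal F_t$ are $\xi_t$ and the right endpoint of $A_{\varphi_t}$, and the backward procedure behaves symmetrically. Lemma 5 now gives $\delta\ge LN/64$.

The instance has $N+O(L^2)$ demand points. Take $N\in[n/4,n/2]$ and $L=\Theta(\sqrt n)$ with a sufficiently small constant. QED

Edges can be subdivided without changing $T$. So the worst-case value of $\delta$ for the unweighted Euclidean (CSLP) is $\Theta(n^{3/2})$ for every fixed $m\ge3$.

## 6 A single edge

We first show that individual norms can produce essentially arbitrary convex distance functions on the edges.

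**Lemma 6** *Let $T$ be a polygonal path inscribed in a circular arc of less than $90^\circ$; a single edge is allowed. Let $g_1,\dots,g_n$ be continuous on $T$, and convex and piecewise linear on each edge. Then there are distinct demand points $p_1,\dots,p_n$ with polyhedral norms, and an $\varepsilon>0$, such that $d_{p_i}=1+\varepsilon g_i$ on $T$.*

**Proof:** Place the demand points close to the center of the circle. Consider one of them, $p$, with its function $g$. Let $\mu_e$ be the linear form with $\mu_e(x-p)=1$ on $e$. For some $c>0$,

$$0<\mu_e(x-p)\le1-c\operatorname{dist}(x,e)\quad\text{for all }x\in T.$$

For each affine piece of $g$ on $e$, let $\alpha$ be the linear form for which $\alpha(x-p)$ agrees with that piece on the line through $e$. By convexity, $\alpha(x-p)\le g(x)$ on $e$. Since $g$ is Lipschitz on $T$, there is a constant $c'$ with $\alpha(x-p)\le g(x)+c'\operatorname{dist}(x,e)$ on $T$. Define

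$$\gamma_p(y)=\max\Big\{\varepsilon\|y\|_1,\ \max_{e,\alpha}|\mu_e(y)+\varepsilon\alpha(y)|\Big\}.$$

This is a polyhedral norm. For small $\varepsilon$ and $y=x-p$ with $x\in T$, all terms $\mu_e(y)+\varepsilon\alpha(y)$ are positive, and no term of the maximum exceeds $1+\varepsilon g(x)$. Equality holds for an edge containing $x$ and a piece that is active at $x$. QED

In particular, suppose that each demand point is given intervals $I(1)\subset\dots\subset I(K)$ on one edge, with both endpoints moving strictly outward. Let $g$ equal $R$ on $I(1)$ and $R^t$ at the endpoints of $I(t)$, and interpolate and extend linearly. For large $R$ all these functions are convex. Hence *every strictly nested family of intervals is realized by polyhedral norms*, at the common radii $1+\varepsilon R^t$.

**Theorem 3** *For all large $n$ there are instances of the unweighted (CSLP) on a single edge, with at most $n$ demand points, such that*

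1. *$\delta=\Omega(n^{3/2})$, where each demand point has its own polyhedral norm;*
2. *$\delta=\Omega(n^{3/2}/\sqrt{\log n})$, where all distances are Euclidean.*

**Proof:** To the left of the corridor we build a family $J_0,\dots,J_{n'-1}$ that steers the forward greedy procedure to $\varphi_t$. The same construction for $\psi_t$, mirrored under $x\mapsto N-x$, is placed on the right.

*Step 1: A successor function.* The indices are grouped into consecutive *layers*. The positions $0,\dots,w-1$ in a layer of width $w$ are its *lanes*. Start with one layer of width $1$. If the current last layer has width $w$ and first index $s$, we may extend the sequence in two ways. In both, $0\le j<w$.

- A *doubling* appends one layer of width $2w$ and sets $\nu(s+j)=s+w+2j$.
- A *rotor* appends two layers of width $w$. It has a setting $\rho\in\{0,\dots,w\}$, nondecreasing in time, and sets
$$\nu(s+j)=s+w+j+\rho,\qquad \nu(s+w+j)=s+2w+\max\{j,\rho-1\}.$$

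The function $\nu$ is defined outside the final layer and satisfies $\nu(i)>i$. It is nondecreasing both in $i$ and in time.

Under iteration of $\nu$, a doubling sends lane $j$ to lane $2j$. A rotor sends lane $j$ to lane $(j+\rho)\bmod w$ of its second new layer. This takes two steps if $j+\rho<w$, and one step otherwise.

For $i=1,\dots,\lambda$, we use one doubling to width $2^i$, followed by rotors of that width whose settings add up to a number $R_i$. Iteration from index $0$ then reaches the final layer in lane

$$\sum_{i=1}^{\lambda}2^{\lambda-i}R_i \bmod L .$$

*Step 2: The number of intervals.* Initially all $R_i$ are zero. At instant $t$, increase $R_i$ by the binary digit of weight $2^{\lambda-i}$ in $(\varphi_t-\varphi_{t^-})\bmod L$. Here $t^-$ is the preceding instant, and $\varphi_{t^-}=0$ if there is none. The final lane is then always $\varphi_t$.

Let $t=(h,j)$, and suppose that $2^{i-1}$ does not divide $j$. Then $j$ and $j-1$ differ only in their lowest $i-1$ digits. So $\operatorname{rev}(j)-\operatorname{rev}(j-1)$ is divisible by $2^{\lambda-i+1}$, and $R_i$ does not change. With $w=2^i$, it follows that $R_i$ is increased at most $2L^2/w$ times in total. The same holds for $\psi_t$, whose differences for fixed $h$ are the negatives of those of $\varphi_t$ modulo $L$.

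For part 1, each rotor performs up to $w$ increases. We need at most $2L^2/w^2+1$ rotors of width $w$, so

$$n'\le1+\sum_{w=2,4,\dots,L}\left(\frac{4L^2}{w}+3w\right)=O(L^2).$$

For part 2, each rotor performs just one increase, from $\rho=0$ to $\rho=1$. This gives $n'=O(L^2\log L)$.

*Step 3: The intervals.* Put $y_i=\Lambda(i-n')$. We construct $J_i=[a_i,b_i]$ such that, at every instant,

- $a_i$ is within $1/4$ of $y_i$;
- $a_{\nu(i)-1}\le b_i<a_{\nu(i)}$ if $i$ is not in the final layer;
- $b_i$ is within $1/4$ of $j$ if $i$ is lane $j$ of the final layer.

For part 1, number the instants $t=1,\dots,K$ and let $a_i=y_i-t/(4K)$. Let $b_i=y_{\nu(i)}-\Lambda/2+t/(4K)$ outside the final layer, and $b_i=j+t/(4K)$ in its lane $j$. These intervals and those of the corridor are strictly nested, so Lemma 6 realizes them.

For part 2 we use Lemma 4. Since $\rho\le1$, only the values $\nu(s+j)$ of a rotor change. If the rotor switches at time $\tau_t$, prescribe

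$$b_{s+j}=a_{s+w+j}=y_{s+w+j}\quad\text{at time }\tau_t\qquad(0\le j<w).$$

Right endpoints increase strictly and left endpoints decrease strictly. Hence $b_{s+j}\ge a_{s+w+j}$ holds exactly from time $\tau_t$ on, as required. Prescribe all remaining endpoints at time $0$, as $a_i=y_i$ and $b_i=y_{\nu(i)}-\Lambda/2$, or $b_i=j$ in the final layer. Each endpoint is prescribed once, and all prescribed lengths are at least $\Lambda/2$.

*Step 4: The greedy stops.* Suppose that the unpierced intervals among the $J$'s are those with index at least $i$, where $i$ is not in the final layer. Since $\nu$ is nondecreasing, the next forward stop lies in $[a_{\nu(i)-1},a_{\nu(i)})$. Afterwards the unpierced ones are those with index at least $\nu(i)$.

So the procedure follows $\nu$ until it reaches lane $\varphi_t$ of the final layer. The right endpoints in that layer increase with the lane and precede all right endpoints of the corridor. The next stop is therefore within $1/4$ of $\varphi_t$. The backward procedure behaves symmetrically, and Lemma 5 gives $\delta\ge LN/64$.

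Take $N\in[n/4,n/2]$. With sufficiently small constants, take $L=\Theta(\sqrt n)$ in part 1 and $L=\Theta(\sqrt{n/\log n})$ in part 2. QED

## 7 Two quadratic cases

We now show that neither $W$ nor $m$ can be removed from Theorem 1. For (CSLP-2), the quadratic order in [SHLW02] is in fact optimal on one edge.

**Theorem 4** *For every $k\ge1$ there is a Euclidean instance of (CSLP-2) on one edge, with a budget of one stop and $2k+1$ weighted demand points, for which $\delta\ge k^2$.*

**Proof:** Let the edge be $[-k,k(k+1)]$. For $1\le i,j\le k$, put weight $1$ at $-i$ and weight $k+1$ at $j(k+1)$. Put weight $(k+1)^2$ at the origin, so that every optimal stop covers the origin.

Such a stop covers the demand points from some $-i'$ to some $j'(k+1)$, where $0\le i',j'\le k$. Apart from the origin, it covers weight $i'+j'(k+1)\le2r$. For $2r=i+j(k+1)$, equality holds only if $(i',j')=(i,j)$. The unique optimal stop is then $(j(k+1)-i)/2$, and these $k^2$ points are distinct. QED

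The next example is based on the half graph, a bipartite graph with a unique perfect matching.

**Theorem 5** *For all $\ell,k\ge1$ there is an instance of the unweighted (CSLP) with $\ell+2$ edges, $2\ell+k+1$ demand points and individual polyhedral norms, for which $\delta\ge\ell k$.*

**Proof:** Take a path as in Lemma 6 with edges $e_0,\dots,e_{\ell+1}$. The demand points are $p_0,\dots,p_\ell$ and $q_1,\dots,q_{\ell+k}$. For $1\le j\le \ell+k$, choose a site $s_{ij}$ in the interior of each $e_i$. The sites on $e_0$ all coincide, and those on every other edge are distinct.

All functions $g$ take a large value $\Theta$ at the nodes. The function of $p_i$ vanishes on the segment spanned by the sites of $e_i$, rises linearly to the endpoints of $e_i$, and equals $\Theta$ elsewhere. On $e_i$, the function of $q_j$ is V-shaped with its minimum at $s_{ij}$. This minimum is $j-i$ for $i\le\ell$, and $0$ for $i=\ell+1$. For large $\Theta$, the sets $\{g\le k\}$ of different $q_j$ are disjoint on every $e_i$ with $i\ge1$. Realize these functions by Lemma 6.

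Consider the radius $1+\varepsilon t$, where $t\in\{1,\dots,k\}$. Each $p_i$ needs a stop in the interior of $e_i$. Each $q_j$ with $j>\ell+t$ needs its own stop on $e_{\ell+1}$. This number of stops suffices: use $s_{i,i+t}$ for $0\le i\le\ell$ and $s_{\ell+1,j}$ for $j>\ell+t$.

An optimal solution therefore has no further stops. Its $\ell$ stops on $e_1,\dots,e_\ell$ must cover $q_{t+1},\dots,q_{t+\ell}$, one each. The stop on $e_i$ can cover $q_j$ only if $j\le i+t$. By downward induction on $i$, it covers $q_{i+t}$. The $\ell k$ stops forced in this way are distinct. QED

For $\ell=k$ we obtain $\delta=\Omega(n^2)$ with linearly many edges. This order is optimal, since one solution for each of the at most $n$ optimal values gives $\delta\le n(n+1)/2$.

## 8 Further research

For the Euclidean distance on one or two edges, a factor of $\sqrt{\log n}$ remains between our bounds. Our Euclidean constructions also use demand points off the track, and we do not know whether the exponent $3/2$ persists if all demand points lie on it.

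For individual norms and $m\le n$, the worst-case value of $\delta$ for the unweighted (CSLP) lies between $\Omega(n^{3/2}+mn)$ and $O(\min\{mn^{3/2},n^2\})$. The exact dependence on $m$ is open.

Finally, the proof of Theorem 1 uses optimal solutions, which are NP-hard to find in general networks [SHLW02]. It would be useful to know when a universal set of this size can be constructed without them.

## References

[BKN+09] P. Brass, C. Knauer, H.-S. Na, C.-S. Shin, and A. Vigneron. Computing $k$-centers on a line. arXiv:0902.3282, 2009.

[HGC91] J.N. Hooker, R.S. Garfinkel, and C.K. Chen. Finite dominating sets for network location problems. *Operations Research*, 39(1):100–118, 1991.

[Min70] E. Minieka. The $m$-center problem. *SIAM Review*, 12:138–139, 1970.

[PR05] J. Puerto and A.M. Rodríguez-Chía. On the exponential cardinality of FDS for the ordered $p$-median problem. *Operations Research Letters*, 33:641–651, 2005.

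[Sch05] A. Schöbel. Locating stops along bus or railway lines – a bicriteria problem. *Annals of Operations Research*, 136:211–227, 2005.

[She21] V. Shenmaier. Linear-size universal discretization of geometric center-based problems in fixed dimensions. arXiv:2108.10900, 2021.

[SHLW02] A. Schöbel, H.W. Hamacher, A. Liebers, and D. Wagner. The continuous stop location problem in public transportation networks. Report in Wirtschaftsmathematik 81, Universität Kaiserslautern, 2002.

[vdC35] J.G. van der Corput. Verteilungsfunktionen I. *Proc. Akad. Wetensch. Amsterdam*, 38:813–821, 1935.
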